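# A Short Convergence Proof for R-PεRLE and R-MinRLE on Integer Lattices, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of the main theorem of Cooper, Hunter, and Nagaraj (2018), on the almost sure convergence of the algorithms R-PεRLE and R-MinRLE. All four parts follow from two covering properties, applied to the set of points that are returned infinitely often. The theorem cannot be proved exactly as stated: we give counterexamples for R-MinRLE. We therefore change two hypotheses and keep the rest. First, the assumed bound on misestimating a level set must apply to the whole set rather than to one point at a time; this is no restriction on a finite feasible set. Second, the two parts that permit tied objective values need a condition on ties. That condition holds for exact neighborhood enumeration, and for any completeness parameter above 1/2 with i.i.d. replications and geometrically growing sample sizes. It is unnecessary if one alternative is deleted from the stopping rule.

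*Key words:* multi-objective simulation optimization, retrospective approximation, local efficient set

## 1. Introduction

In multi-objective simulation optimization (MOSO) on an integer lattice, several objectives are minimized at once over integer decision vectors, and each objective is known only through Monte Carlo estimates. Locally convergent methods include MO-COMPASS (Li et al. 2015) and the retrospective approximation (RA) algorithms R-PεRLE and R-MinRLE of Cooper et al. (2018), henceforth CHN. The RA algorithms solve sample-path problems at growing sample sizes and finish each one with relaxed local enumeration (RLE).

The main result of CHN is their Theorem 1. Under successively stronger assumptions, it asserts that the returned sets eventually (a) lie in a local weakly efficient set, (b) contain a local efficient set, (c) equal a local efficient set, and (d) equal the global efficient set. Their proof, the only one we know, adapts the single-objective analysis of Wang et al. (2013). It derives four comparison rules and uses them to check each defining property of a local solution for each iterate. It then asserts a common limit set, and obtains Part (b) from a lemma stated without proof. Our references are to the preprint of 4 June 2018; we have not compared the journal version (Cooper et al. 2020).

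We instead name the limit set at the outset: it consists of the points returned infinitely often. From Wang et al. and CHN we keep the idea of confining the iterates to a finite set, on which the estimates eventually respect all strict inequalities. We also use the fact that the region dominated by an archive of nondominated points never shrinks. This fact is standard in Pareto local search and archiving (see, e.g., Paquete et al. 2007, López-Ibáñez et al. 2011).

### 1.1. Contributions

1. We prove all four convergence statements under the hypotheses of §4.1 (Theorem 1). The proof uses one comparison rule and none of the lemmas of CHN. It does not need the certificate that each returned point is locally optimal for the sample-path problem.
2. We add a condition on ties to Parts (a) and (b) only, and give parameter ranges in which it is automatic or unnecessary (Proposition 1).
3. We show that neither change of hypothesis can simply be omitted (Proposition 2). For R-MinRLE, Parts (a) and (b) of the original statement fail on a nine-point feasible set. Parts (a), (c), and (d) fail on an infinite feasible set under the pointwise level-set assumption.

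### 1.2. Notation and Terminology

For $u,v\in\mathbb R^d$, write $u\leqq v$ if $u_k\le v_k$ for all $k$, and $u<v$ if $u_k<v_k$ for all $k$. We abbreviate "with probability one" as w.p.1 and "infinitely often" as i.o. The threshold implicit in "for all large $\nu$" may depend on the sample path.

## 2. Problem Context: MOSO on Integer Lattices

The problem is to minimize $g(x)=\mathbb E[G(x,\xi)]\in\mathbb R^d$ over a nonempty set $\mathcal X\subseteq\mathbb Z^q$. A point $x$

- *weakly dominates* $y$ if $g(x)\leqq g(y)$;
- *dominates* $y$ if, in addition, $g(x)\ne g(y)$;
- *strictly dominates* $y$ if $g(x)<g(y)$.

A set $\mathcal A$ *covers* a set $\mathcal B$ if each point of $\mathcal B$ is weakly dominated by a point of $\mathcal A$. Covering is transitive, and every set covers its subsets.

Fix $a\in[1,\infty)$. Feasible points at Euclidean distance at most $a$ are *neighbors*. Let $\mathcal N(\mathcal A)$ consist of the points of $\mathcal A$ and their neighbors. A *local weakly efficient point* (LWEP) is a point that no neighbor strictly dominates.

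**Definition 1.** A nonempty set $\mathcal A\subseteq\mathcal X$ is

(a) a *local weakly efficient set* (LWES) if no member is strictly dominated by a neighbor or by another member, and $\mathcal A$ covers $\mathcal N(\mathcal A)$;

(b) a *local efficient set* (LES) if no member is dominated by a neighbor or by another member, and each point of $\mathcal N(\mathcal A)\setminus\mathcal A$ is dominated by a member.

The *global efficient set* $\mathcal E$ consists of the feasible points that no feasible point dominates.

## 3. Solution Context: Retrospective Approximation

### 3.1. The Approximate Sample-Path Solution

Let $\xi_1,\xi_2,\ldots$ be i.i.d., and let the sample sizes $m_\nu$ increase to infinity. Iteration $\nu$ uses the estimates and tolerances

$$\bar G_\nu(x)=\frac1{m_\nu}\sum_{i=1}^{m_\nu}G(x,\xi_i),\qquad \delta_{k,\nu}(x)=\hat\sigma_{k,\nu}(x)\,m_\nu^{-\beta}.$$

Here $\hat\sigma_{k,\nu}(x)$ is the sample standard deviation on objective $k$. The *completeness parameter* $\beta\in(0,\infty]$ is the $\beta_\delta$ of CHN, and $\beta=\infty$ means $\delta_\nu=0$. The qualifier *sample-path* means that $\bar G_\nu$ replaces $g$. Write

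$$x\precsim_\nu y\quad\text{if}\quad \bar G_\nu(x)-\delta_\nu(x)\leqq\bar G_\nu(y)+\delta_\nu(y).$$

**Definition 2** (CHN, Definition 7). An *approximate local efficient set* (ALES) is a set $\mathcal A$ of sample-path LWEP's, none of which sample-path dominates another, such that each $x\in\mathcal N(\mathcal A)\setminus\mathcal A$ satisfies one of the following:

(i) $\bar G_\nu(w)\leqq\bar G_\nu(x)$ for some $w\in\mathcal A$;

(ii) $x$ sample-path dominates some $w\in\mathcal A$ with $w\precsim_\nu x$;

(iii) $\bar G_\nu(x)\leqq\bar G_\nu(w)$ for no $w\in\mathcal A$, and some $w\in\mathcal A$ satisfies $w\precsim_\nu x$ or $x\precsim_\nu w$.

### 3.2. The Algorithms

Start from $\hat{\mathcal A}_0=\{x_0\}$. Iteration $\nu$ transforms the finite working set $\hat{\mathcal A}_{\nu-1}\cup\{x_0\}$ into $\hat{\mathcal A}_\nu$. R-MinRLE applies Min and then RLE; R-PεRLE applies Pε and then RLE (CHN, Algorithms 1–6). Each routine deletes sample-path dominated points after inserting new ones.

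- **Min** inserts a sample-path local minimizer of each objective, found by the descent method SPLINE.
- **Pε** calls Min and then inserts solutions of ε-constraint problems.
- **RLE** finds the *non-conforming* neighbors, which are those that keep the working set from being an ALES. It inserts the ones that are sample-path LWEP's. If there are none, it follows dominating neighbors until it finds a sample-path LWEP to insert. It repeats until no non-conforming neighbor remains.

*One-sided RLE* is the variant in which "or $x\precsim_\nu w$" is deleted from (iii).

Each search has a simulation budget. As in CHN (§8), we assume throughout that w.p.1 the budgets bind in only finitely many iterations. Our convergence proof uses just two properties of the algorithms.

**P1.** W.p.1, $\hat{\mathcal A}_\nu$ is an ALES for all large $\nu$.

**P2.** For each $x\in\hat{\mathcal A}_{\nu-1}\cup\{x_0\}$, some $w\in\hat{\mathcal A}_\nu$ satisfies $\bar G_\nu(w)\leqq\bar G_\nu(x)$.

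Property P1 is the stopping rule of RLE. Property P2 holds because a point leaves the working set only when a remaining point sample-path dominates it.

## 4. Asymptotic Behavior

We list the assumptions, state the convergence theorem, and then examine the two hypotheses that differ from those of CHN.

### 4.1. Preliminaries and Assumptions

Assumptions 1 and 3–6 are those of CHN.

**Assumption 1.** For each $x\in\mathcal X$ and each $k$, there is $\alpha_k>0$ for which $\mathcal S_k(x)=\{y\in\mathcal X:g_k(y)\le g_k(x)+\alpha_k\}$ is finite.

**Assumption 2.** Let $\hat{\mathcal S}_{k,\nu}(x)=\{y\in\mathcal X:\bar G_{k,\nu}(y)\le\bar G_{k,\nu}(x)\}$. For each $k$,
$$\sum_\nu\mathbb P\{\hat{\mathcal S}_{k,\nu}(x_0)\not\subseteq\mathcal S_k(x_0)\}<\infty.$$

**Assumption 3.** Each $G_k(x,\xi)$ has finite variance $\sigma_k^2(x)$.

CHN state Assumption 2 in a *pointwise form*: for each $x$ and $k$, there is a summable sequence $\{p_\nu\}$ with $\mathbb P\{y\in\hat{\mathcal S}_{k,\nu}(x)\}\le p_\nu$ for every $y\notin\mathcal S_k(x)$. For finite $\mathcal X$, their form implies ours by a union bound. For infinite $\mathcal X$, ours is the bound that the Borel–Cantelli argument for their Lemma 3 requires.

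By Assumption 3 and the strong law of large numbers, w.p.1,

$$\bar G_\nu(x)\to g(x)\quad\text{and}\quad\delta_\nu(x)\to0\qquad\text{for all }x\in\mathcal X.\tag{1}$$

Theorem 1 uses the i.i.d. model only through (1), so it applies to any oracle with this property.

**Assumption 4.** The function $g$ is injective on $\mathcal X$.

**Assumption 5.** For some $\kappa>0$, $|g_k(x)-g_k(y)|>\kappa$ for all $k$ and all distinct $x,y\in\mathcal X$.

**Assumption 6.** Every LWEP lies in $\mathcal E$, and $\mathcal E$ is the only LES.

The last assumption is our condition on ties. Assumption 5 implies both it and Assumption 4.

**Assumption 7.** Whenever $g_k(x)=g_k(y)$,
$$\mathbb P\{0<\bar G_{k,\nu}(x)-\bar G_{k,\nu}(y)\le\delta_{k,\nu}(x)+\delta_{k,\nu}(y)\ \text{ i.o.}\}=0.$$

### 4.2. Convergence of R-PεRLE and R-MinRLE

As in the proof of CHN, the limit sets below may depend on the sample path. Theorem 1 is proved in Appendix A.

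**Theorem 1.** *Let Assumptions 1–3 hold. Fix any $a\in[1,\infty)$, $x_0\in\mathcal X$, ε-placement rule, and $\beta\in(0,\infty]$. Let $\{\hat{\mathcal A}_\nu\}$ be generated by R-PεRLE ($d=2$) or R-MinRLE ($d\ge2$), with eventually non-binding budgets. Then w.p.1,*

*(a) under Assumption 7, there is an LWES $\mathcal W$ with $\hat{\mathcal A}_\nu\subseteq\mathcal W$ for all large $\nu$;*

*(b) under Assumptions 4 and 7, there is an LES $\mathcal L$ with $\mathcal L\subseteq\hat{\mathcal A}_\nu$ for all large $\nu$;*

*(c) under Assumption 5, there is an LES $\mathcal L$ with $\hat{\mathcal A}_\nu=\mathcal L$ for all large $\nu$;*

*(d) under Assumptions 5 and 6, $\hat{\mathcal A}_\nu=\mathcal E$ for all large $\nu$.*

*With one-sided RLE, Assumption 7 may be omitted.*

Assumptions 1 and 2 serve only to keep the iterates in a finite set. Without them, and in particular under the pointwise form of Assumption 2, the conclusions still hold almost surely on the event that $\bigcup_\nu\hat{\mathcal A}_\nu$ is finite.

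### 4.3. The Role of the Changed Hypotheses

The next result, proved in Appendix B, gives cases in which ties do no harm.

**Proposition 1.** *Let Assumptions 1–3 hold, with i.i.d. replications.*

*(a) Assumption 7 holds if $\beta=\infty$. It also holds if $\beta>1/2$ and $m_\nu\ge c\rho^\nu$ for some $c>0$ and $\rho>1$.*

*(b) If $\beta\ge1/2$, then Theorem 1(b) holds without Assumption 7.*

For $\beta\le1/2$, ties can cause failure. In treating case (iii), the proof of CHN takes the neighbor to be incomparable under $g$ with every returned point. However, a neighbor that dominates a returned point, and ties it on some objective, can satisfy (iii) through the alternative $x\precsim_\nu w$. The following counterexamples are constructed in Appendix C.

**Proposition 2.** *There are problems with i.i.d. replications and eventually non-binding budgets on which R-MinRLE behaves as follows with positive probability.*

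*(a) For any given $\beta<1/2$, the conclusions of Theorem 1(a) and (b) fail. Here $d=3$, $|\mathcal X|=9$, the sample sizes are geometric, and Assumptions 1–4 hold.*

*(b) For the default value $\beta=1/2$, the conclusion of Theorem 1(a) fails. Here $d=2$, $|\mathcal X|=15$, the sample sizes are geometric, and Assumptions 1–3 hold.*

*(c) For $\beta=\infty$, the conclusions of Theorem 1(a), (c), and (d) fail. Here $d=2$, $\mathcal X$ is infinite, and Assumptions 1 and 3–7 hold, as does the pointwise form of Assumption 2.*

## 5. Concluding Remarks

Under the stated assumptions, Theorem 1 applies to any RA algorithm with properties P1 and P2. For R-MinRLE with i.i.d. replications and geometric sample sizes, Propositions 1 and 2 show exactly when Assumption 7 can be dropped: from Part (a) if and only if $\beta>1/2$, and from Part (b) if and only if $\beta\ge1/2$. We have not determined whether R-PεRLE also fails outside these ranges. One-sided RLE removes the need for Assumption 7 in both algorithms, for every $\beta$.

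## Appendices

## A. Proof of Theorem 1

Discard the null sets in P1, (1), and Assumption 7 when it is assumed. For large $\nu$, the point $x_0$ does not sample-path strictly dominate any member of $\hat{\mathcal A}_\nu$; otherwise, by P2, another member would too, contrary to P1. Hence $\hat{\mathcal A}_\nu\subseteq\bigcup_k\hat{\mathcal S}_{k,\nu}(x_0)$. By Assumption 2 and the Borel–Cantelli lemma, w.p.1 the iterates eventually lie in the finite set $\mathcal S=\bigcup_k\mathcal S_k(x_0)$.

Fix such a sample path, and define
$$\mathcal W=\{x:x\in\hat{\mathcal A}_\nu\text{ for infinitely many }\nu\}.$$
This set is finite and nonempty, and $\mathcal N(\mathcal W)$ is finite. Using (1), choose $\nu_0$ so that for $\nu\ge\nu_0$, the set $\hat{\mathcal A}_\nu$ is an ALES contained in $\mathcal W$ and, for all $x,y\in\mathcal N(\mathcal W)$ and all $k$,

$$g_k(x)<g_k(y)\ \Longrightarrow\ \bar G_{k,\nu}(x)+\delta_{k,\nu}(x)<\bar G_{k,\nu}(y)-\delta_{k,\nu}(y).\tag{2}$$

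In particular, $x\precsim_\nu y$ implies $g(x)\leqq g(y)$ for these points. We claim that for all large $\nu$,

$$\hat{\mathcal A}_\nu\text{ covers }\mathcal W,\tag{3}$$
$$\hat{\mathcal A}_\nu\text{ covers }\mathcal N(\hat{\mathcal A}_\nu).\tag{4}$$

By P2 and (2), $\hat{\mathcal A}_{\nu+1}$ covers $\hat{\mathcal A}_\nu$ for $\nu\ge\nu_0$. Each of the finitely many points of $\mathcal W$ is returned at some time after $\nu_0$, and stays covered from then on. This proves (3).

For (4), let $x\in\mathcal N(\hat{\mathcal A}_\nu)\setminus\hat{\mathcal A}_\nu$. Every alternative in Definition 2 except the last supplies $w\in\hat{\mathcal A}_\nu$ with $w\precsim_\nu x$, and so $g(w)\leqq g(x)$. The last alternative, $x\precsim_\nu w$, is absent from one-sided RLE. Under Assumption 7 it cannot apply for large $\nu$. Indeed, it gives $g_k(x)\le g_k(w)$ for every $k$. Then $\bar G_{k,\nu}(x)\le\bar G_{k,\nu}(w)$, by (2) if the inequality is strict and by Assumption 7 if it is a tie. Thus $\bar G_\nu(x)\leqq\bar G_\nu(w)$, which (iii) forbids. This proves (4).

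*Proof of Theorem 1 Part (a).* Each point of $\mathcal W$ lies in $\hat{\mathcal A}_\nu\subseteq\mathcal W$ for arbitrarily large $\nu$, so $\mathcal W$ covers $\mathcal N(\mathcal W)$ by (4). Suppose a point of $\mathcal N(\mathcal W)$ strictly dominates some $x\in\mathcal W$. Take a large $\nu$ with $x\in\hat{\mathcal A}_\nu$. By (3) and transitivity, $\hat{\mathcal A}_\nu$ covers $\mathcal N(\mathcal W)$, so some $w\in\hat{\mathcal A}_\nu$ has $g(w)<g(x)$. By (2), $\bar G_\nu(w)<\bar G_\nu(x)$, which is impossible in an ALES. Hence $\mathcal W$ is an LWES.

*Proof of Theorem 1 Part (b).* Let $\mathcal L$ consist of the points of $\mathcal W$ that no point of $\mathcal W$ dominates. Since $\mathcal W$ is finite, $\mathcal L$ covers $\mathcal W$. By Assumption 4, the only point of $\mathcal W$ that weakly dominates a given $x\in\mathcal L$ is $x$ itself. So (3) gives $\mathcal L\subseteq\hat{\mathcal A}_\nu$ for all large $\nu$.

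Applying (4) at one such $\nu$ shows that $\mathcal W$, and hence $\mathcal L$, covers $\mathcal N(\mathcal L)$. No point of $\mathcal N(\mathcal L)$ dominates a point of $\mathcal L$, for then a point of $\mathcal W$ would too. By Assumption 4, weak dominance between distinct points is dominance. Hence $\mathcal L$ is an LES.

*Proof of Theorem 1 Part (c).* Assumption 5 implies Assumptions 4 and 7, and makes all dominance strict. By Part (a), $\mathcal L=\mathcal W$. Therefore $\mathcal L\subseteq\hat{\mathcal A}_\nu\subseteq\mathcal L$ for all large $\nu$.

*Proof of Theorem 1 Part (d).* By Assumption 6, the LES in Part (c) is $\mathcal E$. □

## B. Proof of Proposition 1

For a tie $g_k(x)=g_k(y)$, put $D=G_k(x,\xi)-G_k(y,\xi)$, and let $\bar D_n$ be its mean over $n$ replications. If $D=0$ w.p.1, the events in Assumption 7 are null. Otherwise $D$ is nondegenerate, because its mean is zero. Only these ties need attention.

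*Proof of Proposition 1 Part (a).* For $\beta=\infty$, the events in Assumption 7 are empty. For finite $\beta$, we use the following concentration bound (Petrov 1995, Chapter 2). A sum of $n$ i.i.d. nondegenerate random variables lies in any given interval of length $\lambda$ with probability at most $C(\lambda+1)/\sqrt n$, where $C$ depends only on their distribution.

Fix $K>\sigma_k(x)+\sigma_k(y)$. W.p.1, $\delta_{k,\nu}(x)+\delta_{k,\nu}(y)\le Km_\nu^{-\beta}$ for all large $\nu$. Moreover,
$$\mathbb P\{0\le\bar D_n\le Kn^{-\beta}\}\le C\,(Kn^{1/2-\beta}+n^{-1/2}).$$
The right side is summable along $n=m_\nu$, so the Borel–Cantelli lemma gives Assumption 7.

*Proof of Proposition 1 Part (b).* The proof of (3) does not use Assumption 7, and the proof of Theorem 1(b) uses (4) at only one sufficiently large $\nu$. It therefore suffices to find infinitely many $\nu$ at which none of the events in Assumption 7 occurs on the deterministic finite set $\mathcal N(\mathcal S)$.

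Let $D^1,\ldots,D^r$ be the nondegenerate differences arising from ties in this set. Let $K$ exceed twice every $\sigma_k(x)$ there, and put
$$E_\nu=\{\sqrt{m_\nu}\,|\bar D^i_{m_\nu}|>K\text{ for all }i\}.$$
By the central limit theorem, $\mathbb P(E_\nu)\to\mathbb P\{|Z_i|>K\text{ for all }i\}$, where $Z$ is centered Gaussian with positive coordinate variances. This limit is positive, because the support of $Z$ is a linear subspace containing a vector with no zero coordinate. Hence $\mathbb P\{E_\nu\text{ i.o.}\}>0$.

The event $\{E_\nu\text{ i.o.}\}$ is invariant under finite permutations of the i.i.d. replications. By the zero–one law of Hewitt and Savage (1955), it has probability one. Since $\beta\ge1/2$, every sufficiently large $\nu$ at which $E_\nu$ occurs has the required property. □

## C. Proof of Proposition 2

Throughout, $a=1$. An iteration of R-MinRLE without budgets terminates whenever the estimated level sets are finite. Indeed, SPLINE and the inner search of RLE are descent procedures. Each pass of RLE shrinks the finite set of points that the working set does not sample-path weakly dominate. In Parts (a) and (b), $\mathcal X$ is finite, and we take budgets so large that they never bind.

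*A construction for Parts (a) and (b).* Let $\mathcal Y\subset\mathbb Z^2$ contain the origin and be connected, with every point within graph distance 3 of the origin. Put $\mathcal X=\{-1,0,1\}\times\mathcal Y$, identify $\mathcal Y$ with the middle layer, and let $x_0$ be the origin. If $t\in\mathcal Y$ is at graph distance $j$ from the origin, assign the noise-free values

$$g(-1,t)=(j-9,\ldots,j-9,\,j+9),\qquad g(1,t)=(j+9,\ldots,j+9,\,j-9).$$

On the middle layer, all estimates will lie in $[-3,3]^d$ and all tolerances will be below 3.

Let $u_\pm=(\pm1,0,0)$. The only sample-path local minimizer is $u_-$ on objectives $1,\ldots,d-1$, and $u_+$ on objective $d$. So Min inserts exactly these two points. Each dominates the rest of its layer, and neither is related by $\precsim_\nu$ to a point of $\mathcal Y$. No outer point dominates a point of $\mathcal Y$. Thus RLE keeps $u_\pm$ and acts on $\mathcal Y$ as though the outer layers were absent.

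Let $\xi=\pm1$ with equal probabilities. At iteration $\nu$, write $\bar\xi$ and $\hat\sigma$ for its sample mean and sample standard deviation, and put $s=\hat\sigma m_\nu^{-\beta}$. All sample sizes will be odd, so $\bar\xi\ne0$. Assumptions 1–3 hold, with $\alpha_k$ so large that $\mathcal S_k(x)=\mathcal X$.

*Proof of Proposition 2 Part (a).* Let $\mathcal Y$ be a straight path $x_0,z,v$, with

$$G(x_0,\xi)=(0,0,1),\qquad G(z,\xi)=(\xi,-\xi,0),\qquad G(v,\xi)=(-2,-2,-2).$$

Assumption 4 holds. Take $m_\nu=3^{\nu+c}$. By Chebyshev's inequality, the event that $|\bar\xi|\le m_\nu^{-\beta}/2$ at every iteration has probability at least $1-4\sum_\nu m_\nu^{2\beta-1}$. This is positive for a large integer $c$.

On this event $\hat\sigma^2\ge1-\bar\xi^2\ge3/4$, so $|\bar\xi|\le s$ and $z\precsim_\nu x_0$. One of the first two coordinates of $\bar G_\nu(z)$ is positive, so $z$ does not sample-path weakly dominate $x_0$. Thus $z$ satisfies (iii), and $\hat{\mathcal A}_\nu=\{x_0,u_-,u_+\}$ for every $\nu\ge1$.

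An LWES containing $x_0$ must cover $z$, so it must contain $z$ or $v$. But $z$ is strictly dominated by its neighbor $v$, and $v$ strictly dominates $x_0$. Hence no LWES contains $x_0$.

An LES inside $\{x_0,u_-,u_+\}$ must contain $x_0$, since $x_0$ neighbors both $u_\pm$ and is dominated by neither. But $x_0$ is dominated by its neighbor $z$. Hence there is no such LES.

*Proof of Proposition 2 Part (b).* Let $\mathcal Y$ be a straight path $x_0,y,z,v$ together with a point $p$ adjacent only to $y$. Take $m_\nu=3^\nu$ and the following values.

| Point | $x_0$ | $y$ | $p$ | $z$ | $v$ |
|---|---|---|---|---|---|
| $G(\cdot,\xi)$ | $(0,\xi)$ | $(1,-\xi)$ | $(1,-2\xi)$ | $(-1,2\xi)$ | $(-3,-3)$ |

We track the part of the working set that lies in $\mathcal Y$, and show that it is always $\{x_0\}$, $\{x_0,y\}$, or $\{x_0,p\}$. If $\bar\xi<0$, then $x_0$ sample-path dominates $y$ and $p$, and the iteration ends at $\{x_0\}$. If $\bar\xi>0$, there are three cases.

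- At $\{x_0\}$, the neighbor $y$ is non-conforming exactly when $\bar\xi>s$. It is then inserted, being a sample-path LWEP.
- At $\{x_0,y\}$, RLE stops if $\bar\xi\le3s$, since $p$ satisfies (ii) and $z$ satisfies (iii) through $z\precsim_\nu x_0$. If $\bar\xi>3s$, then $p$ is a non-conforming sample-path LWEP, while $z$ is not a sample-path LWEP. So only $p$ is inserted, and $y$ is deleted.
- At $\{x_0,p\}$, the neighbor $y$ satisfies (i), and RLE stops.

Consequently, $y\in\hat{\mathcal A}_\nu$ whenever $\bar\xi<0$ at iteration $\nu-1$ and $s<\bar\xi\le3s$ at iteration $\nu$. By the central limit theorem, the probability of this event tends to $\mathbb P\{Z_1<0,\ 1<Z_2\le3\}>0$, where $Z_1,Z_2$ are jointly standard normal with correlation $1/\sqrt3$. So $y$ is returned infinitely often with positive probability.

An LWES containing $y$ must cover $z$, so it must contain $z$ or $v$. Both are impossible, because $v$ strictly dominates $y$ and its own neighbor $z$.

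*Proof of Proposition 2 Part (c).* Let $\mathcal X=\{0,1,2,\ldots\}^2$, $x_0=(4,0)$, and $g_1=g_2=h$, where
$$h(x)=\tfrac12(x_1+x_2)(x_1+x_2+1)+x_2.$$
The function $h$ is a bijection onto the nonnegative integers, and the origin is the only LWEP. So Assumptions 1 and 4–7 hold; we take $\alpha_k=1/2$.

*The noise.* For $j\ge1$ and $4^j\le i<2\cdot4^j$, define the *level-$j$ cross*
$$\mathcal C_{j,i}=\{x\in\mathcal X:\max(x_1,x_2)<2\cdot4^{j+1},\text{ and }x_1=i\text{ or }x_2=i\}.$$
Each cross is connected and meets every cross of the next level. Each point lies in at most two crosses of any level, and in finitely many overall.

A replication has level $j$ with probability $2^j/m_j$, and is noise-free with the remaining probability. A level-$j$ replication draws one of the $4^j$ level-$j$ crosses uniformly. At each point $x$ of that cross, it adds $M_jZ_x\,(1,-1)$ to $g(x)$, where the $Z_x$ are independent standard normals. Thus Assumption 3 holds, and $\bar G_\nu=(h+V_\nu,\,h-V_\nu)$ for a mean-zero average $V_\nu$.

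*The constants.* Start with $m_1=8$. Given $m_j$, choose $M_j\ge m_j$ as below, and then choose $m_{j+1}\ge8^{j+1}M_j^2$. The level probabilities then sum to less than one.

Call a point *safe* at iteration $j$ if no other point sample-path weakly dominates it. For $y\ne x$ to sample-path weakly dominate $x$, we need $|V_j(x)-V_j(y)|\le h(x)-h(y)$, which leaves finitely many candidates $y$. Suppose $x$ lies on a level-$j$ cross drawn among the first $m_j$ replications. Conditional on everything except one corresponding $Z_x$, this inequality has probability at most $h(x)m_j/M_j$. So, regardless of later choices, we can take $M_j$ large enough that all points on all such crosses are safe with probability at least $1-10^{-j}$.

*The pointwise form of Assumption 2.* Treat the levels above, equal to, and below $\nu$ separately, using Chebyshev's inequality for the last. For every $y$ and $\nu\ge2$,
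$$\mathbb P\{|V_\nu(y)|\ge\tfrac12\}\le m_\nu\sum_{j>\nu}\frac{2^j}{m_j}+2^\nu\frac2{4^\nu}+\frac{4M_{\nu-1}^2}{m_\nu}\le4^{-\nu}+2^{1-\nu}+4\cdot8^{-\nu}.$$
If $y\notin\mathcal S_k(x)$, then $h(y)\ge h(x)+1$. In that case $y\in\hat{\mathcal S}_{k,\nu}(x)$ requires $|V_\nu(x)|\ge1/2$ or $|V_\nu(y)|\ge1/2$. Twice the displayed bound is therefore a valid summable $p_\nu$.

*The budgets.* In each iteration, $\bar G_\nu$ differs from $g$ at finitely many points, so the iteration terminates without budgets. Choose the budgets successively so that iteration $\nu$ times out with probability at most $10^{-\nu}$. They are then eventually non-binding w.p.1.

*The escape.* Consider the event on which all of the following occur:

- $\mathcal C_{1,4}$, which contains $x_0$, is drawn among the first $m_1$ replications;
- for every $j\ge2$, a level-$j$ cross is drawn among the first $m_j$ replications;
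- for every $j\ge1$, all points of these level-$j$ crosses are safe at iteration $j$;
- no iteration times out.

Its probability is at least $1-(15/16)^8-\sum_{j\ge2}e^{-2^j}-2/9>0$.

On this event, every $\hat{\mathcal A}_j$ is an ALES with $\delta_j=0$, so every neighbor satisfies (i). A safe point in $\mathcal N(\hat{\mathcal A}_j)$ therefore belongs to $\hat{\mathcal A}_j$. By P2, so does a safe point in $\hat{\mathcal A}_{j-1}\cup\{x_0\}$. Since crosses are connected and crosses of consecutive levels meet, induction shows that $\hat{\mathcal A}_j$ contains an entire level-$j$ cross for every $j$. The only LWES consists of the origin alone, so the conclusions of Theorem 1(a), (c), and (d) fail. □
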